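# The incomplete beta function inequality for parallel tempering and the role of the Fisher zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical incomplete beta function law predicts the acceptance probability of parallel tempering swaps from the heat capacity, by treating the system as a harmonic oscillator. We prove that, on average over temperature, this law is a sharp lower bound for arbitrary classical systems. The bound follows from an exact identity, in which the excess is a positive sum over the complex zeros of the partition function plus a relative entropy. The identity holds for any system size and any temperature ratio. For systems of large size $d$, the bound holds on every temperature interval, across phase transitions, and the agreement of a single averaged acceptance probability with the law forces Gaussian energy fluctuations. We also show that the law is asymptotically exact at most temperatures if and only if most temperatures are much farther than $d^{-1/2}$ from the zeros. As consequences, the geometric progression is a minimax schedule and the specific heat gives a sharp upper bound on the communication barrier. The law fails on whole temperature intervals for a dimer model and for a superposition of harmonic wells.

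## I. INTRODUCTION

Parallel tempering [1,2] samples a rugged potential $V$ by simulating it at several temperatures at once and letting neighboring replicas trade configurations. A trade between inverse temperatures $\beta_-$ and $\beta_+$, with current potential energies $U_-$ and $U_+$, is accepted with probability
$$\min\{1,e^{(\beta_+-\beta_-)(U_+-U_-)}\}.\tag{1}$$
The equilibrium average of this quantity decides how many replicas are needed and where they should be placed. We write $\beta_\pm=\beta(1\pm\rho)$, with $0<\rho<1$, and denote the average by $Ac(\beta,\rho)$.

Systems of constant heat capacity $C$, that is, harmonic oscillators of dimension $2C$, were analyzed by Kofke [3] and by Predescu, Predescu, and Ciobanu [4]. For every real $C>0$, their acceptance probability is [4]
$$\mathcal A(C,\rho)=\frac{2}{B(C,C)}\int_0^{(1-\rho)/2}x^{C-1}(1-x)^{C-1}dx,\tag{2}$$
where $B$ is Euler's beta function. For general systems, Ref. 4 proposed the *empirical incomplete beta function law*
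$$Ac(\beta,\rho)\approx\mathcal A\big(C_V(\beta),\rho\big),\tag{3}$$
where $C_V$ is the potential part of the heat capacity. The law was motivated by the harmonic superposition picture of condensed phases, and it was accurate to $0.008$ for a Lennard-Jones cluster. Its authors warned that it might fail for spin glasses and other lattice systems.

Equation (3) and its large-$C$ form underlie the standard tuning rules [5–7]. The rigorous derivations in Refs. 6–8 treat products of many independent components. For general systems, one has the expansion $1-Ac=\rho M(\beta)+O(\rho^3)$, where $M$ is $\beta$ times the mean absolute difference of two independent energies [4,8]. Moment inequalities such as $M\le2\sqrt{C_V/3}$ [9] then give a bound of the right order, but they neither give the law nor say when it holds. More recently, Rudzis [10] has used the partition function at real temperatures to bound the spectral gap of the algorithm.

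The question addressed here is the following. What does the heat capacity say about the acceptance probability of an arbitrary system, and what accounts for the rest? The answer involves the zeros of the partition function at complex temperatures, known as Fisher zeros [11].

In Section II, we write $Ac$ as a Poisson integral of the complex partition function. Averaging over temperature then turns Eq. (3) into an identity whose remainder terms are all nonnegative. The harmonic oscillator is thus the *least* favorable system with a given average heat capacity.

In Section III.A, we localize the inequality for large systems and identify the cases of equality. In Section III.B, we give a necessary and sufficient condition for Eq. (3) itself. One implication there, that the absence of zeros leads to Gaussian fluctuations, is a known principle [12–14]. Section III.C treats temperature schedules. Section IV gives two systems for which the inequality is strict, in one case by an arbitrarily large factor.

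## II. THE INCOMPLETE BETA FUNCTION INEQUALITY

The configuration space may be continuous or discrete. We assume that
$$Q(z)=\int e^{-zV(\mathbf x)}d\mathbf x$$
is finite for real $z>0$, and hence analytic for $\operatorname{Re}z>0$. Its zeros in the open first quadrant, repeated according to multiplicity, are denoted by $z_j$.

Let $U$ and $U'$ be independent values of $V$ drawn from the Boltzmann distribution at $\beta$, and let $\langle\cdot\rangle$ denote their average. Then $C_V=\beta^2(\ln Q)''$ is the variance of $\beta U$, and $M=\beta\langle|U-U'|\rangle$. Integrals over temperature are always taken in the variable $u=\ln\beta$.

Two nonnegative functions will be used throughout. The first depends only on the heat capacity:
$$\Delta(\beta)=\ln\frac{Q(\beta_-)Q(\beta_+)}{Q(\beta)^2}=\int_{-\rho}^{\rho}\frac{\rho-|x|}{(1+x)^2}\,C_V\big(\beta(1+x)\big)\,dx.\tag{4}$$
The second involves complex temperatures:
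$$D(\beta,\tau)=\ln Q(\beta)-\ln\big|Q\big(\beta(1+i\tau)\big)\big|.\tag{5}$$
We also write $P_\rho(\tau)=\rho/[\pi(\rho^2+\tau^2)]$ for the Poisson kernel.

**Proposition 1.** *We have*
$$Ac(\beta,\rho)=\int_{\mathbb R}P_\rho(\tau)\,e^{-\Delta(\beta)-2D(\beta,\tau)}d\tau,\tag{6}$$
$$M(\beta)=\frac1\pi\int_{\mathbb R}\frac{1-e^{-2D(\beta,\tau)}}{\tau^2}\,d\tau.\tag{7}$$

*Proof.* The product of Eq. (1) with the two Boltzmann factors equals $e^{-\beta(U_++U_-)-\rho\beta|U_+-U_-|}$. Hence $Ac=e^{-\Delta}\langle e^{-\rho\beta|U-U'|}\rangle$, as observed in Ref. 4. Now use
$$e^{-\rho|x|}=\int P_\rho(\tau)\cos(\tau x)\,d\tau,\qquad |x|=\frac1\pi\int\frac{1-\cos(\tau x)}{\tau^2}\,d\tau,$$
together with $\langle\cos[\tau\beta(U-U')]\rangle=e^{-2D(\beta,\tau)}$. $\square$

For the oscillator, $Q\propto\beta^{-C}$. Equation (6) therefore shows that
$$p(\tau)=\frac{P_\rho(\tau)}{\mathcal A(C,\rho)}\left(\frac{1-\rho^2}{1+\tau^2}\right)^{C}\tag{8}$$
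is a probability density. We put
$$\lambda=-\partial_C\ln\mathcal A(C,\rho)=\int p(\tau)\ln\frac{1+\tau^2}{1-\rho^2}\,d\tau>0.\tag{9}$$

At a single temperature, $D$ cannot be bounded by the heat capacity, since it is infinite at a Fisher zero. The key observation is that the zeros *lower* its average over temperature. We average with the probability density
$$w(u)=\frac{s}{\pi\cosh(su)},\qquad 0<s\le1.$$
The center of this window is arbitrary, because it can be moved by changing the unit of energy.

The function
$$H(a,b)=\int_0^b\operatorname{Re}w(a+ib')\,db'=\frac1\pi\operatorname{artanh}\frac{\sin(sb)}{\cosh(sa)}$$
is harmonic and positive for $0<b<\pi/2$. It satisfies $H(a,0)=0$ and $\partial_bH(a,0)=w(a)$. A shift of contour gives $\int H(a,b)\,da=b$.

For $0<\theta<\pi/2$, define
$$G_\theta(z)=H\big(\ln(|z|\cos\theta),\,\theta-\arg z\big)\quad\text{if }0<\arg z<\theta,$$
and $G_\theta(z)=0$ otherwise. Define also
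$$W_\theta(u)=\int_0^\theta H\Big(u+\ln\frac{\cos\theta}{\cos\varphi},\,\theta-\varphi\Big)\frac{d\varphi}{\cos^2\varphi}.$$
The weight $W_\theta$ is positive, and its total mass is
$$\int_0^\theta\frac{\theta-\varphi}{\cos^2\varphi}\,d\varphi=\tfrac12\ln(1+\tan^2\theta).\tag{10}$$

**Proposition 2.** *If $\int wC_V\,du<\infty$ and $\theta=\arctan|\tau|>0$, then*
$$\int w\,D(\beta,\tau)\,du=\int W_\theta\,C_V\,du-2\pi\sum_jG_\theta(z_j).\tag{11}$$

The proof is in Appendix A. It is a Green's formula of the type used by Jensen, Carleman, and Littlewood to count zeros [15]. It relies on the inequality $D\ge0$, which is also central to Ref. 14.

Equation (4) gives the analogous formula $\int w\Delta\,du=\int W^\Delta C_V\,du$, where
$$W^\Delta(u)=\int_{-\rho}^\rho\frac{\rho-|x|}{(1+x)^2}\,w\big(u-\ln(1+x)\big)\,dx$$
has mass $-\ln(1-\rho^2)$. With $\theta=\arctan|\tau|$, set
$$\kappa(u)=\frac1\lambda\Big[W^\Delta(u)+2\int p(\tau)W_\theta(u)\,d\tau\Big],\qquad \Psi(z)=4\pi\int p(\tau)G_\theta(z)\,d\tau.$$
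By Eqs. (9) and (10), $\kappa$ is a probability density. It is a broadened version of $w$. The function $\Psi$ is strictly positive on the open first quadrant. Both depend only on $s$, $\rho$, and $C$, and not on the system.

**Theorem 1 (Incomplete beta function inequality).** *Let $C>0$ and $0<\rho<1$. For any system whose average heat capacity $\bar C=\int\kappa\,C_V\,du$ is finite,*
$$\int w\ln Ac(\beta,\rho)\,du=\ln\mathcal A(C,\rho)+\lambda(C-\bar C)+\sum_j\Psi(z_j)+\int w\,I(\beta)\,du.\tag{12}$$
*Here $I(\beta)=\int p\ln(p/q_\beta)\,d\tau\ge0$, and $q_\beta$ is the integrand of Eq. (6) normalized to a probability density. In particular, if $\bar C\le C$, then*
$$\exp\int w\ln Ac(\beta,\rho)\,du\ \ge\ \mathcal A(C,\rho),\tag{13}$$
*with equality if and only if $C_V\equiv C$.*

*Proof.* Inserting the two densities in the definition of $I$ gives
$$\ln Ac=\ln\mathcal A+\lambda C-\Delta-2\int pD\,d\tau+I\tag{14}$$
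wherever $\int pD\,d\tau$ is finite. Since $\kappa$ dominates a multiple of $w$, Proposition 2 applies. Together with Tonelli's theorem, it gives
$$\int w\Big[\Delta+2\int pD\,d\tau\Big]du+\sum_j\Psi(z_j)=\lambda\bar C.$$
All terms on the left are nonnegative, and therefore finite. Averaging Eq. (14) now yields Eq. (12).

Equality in Eq. (13) forces $q_\beta=p$ for almost every $\beta$. This means that $D=\frac C2\ln(1+\tau^2)$. Comparison with $D=\frac12C_V\tau^2+O(\tau^4)$ gives $C_V\equiv C$. The converse is Eq. (2). $\square$

The condition $\bar C\le C$ certainly holds if $C_V\le C$ at all temperatures. More generally, suppose that $C_V$ is bounded and not identically zero. Then $\bar C$ is a bounded continuous function of $C$ with a positive limit at $C=0$, so the equation $\bar C=C$ has a solution. For that choice, Eq. (13) is the empirical law with the heat capacity and the acceptance probability both averaged, and with $\approx$ replaced by $\ge$.

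The averaging cannot be removed. Take the density of states $e^{\beta_0U}$ on $0\le U\le1$, with $\beta_0$ large. The energy variance is at most $\min\{1/12,(\beta-\beta_0)^{-2}\}$, so that $C_V\le C=(\beta_0+\sqrt{12})^2/12$ everywhere. Here $M(\beta_0)=\beta_0/3$, while the oscillator has the smaller value $M\sim2\sqrt{C/\pi}\sim\beta_0/\sqrt{3\pi}$. Hence $Ac(\beta_0,\rho)<\mathcal A(C,\rho)$ for small $\rho$.

## III. CONSEQUENCES FOR LARGE SYSTEMS

Consider a sequence of systems of size $d\to\infty$ and a fixed range $J=[\beta_{min},\beta_{max}]$ of positive inverse temperatures. We take $\rho=\eta/\sqrt d$ with $\eta>0$ fixed, and write
$$\xi_d=\beta(U-\langle U\rangle)/\sqrt d.$$
A limit holds *at most temperatures* if it holds in Lebesgue measure on $J$. Distances between probability laws are Lévy distances.

Differentiation with respect to $c$ verifies that
$$\int P_\eta(t)\,e^{-(\eta^2+t^2)c}\,dt=\operatorname{erfc}(\eta\sqrt c).\tag{15}$$
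By Eq. (6), $\mathcal A(cd,\eta/\sqrt d)$ converges to this value, locally uniformly in $c\ge0$. We use the convention $\mathcal A(0,\rho)=1$.

### A. The empirical law as a lower bound

In this subsection and in Section III.C, we assume only that the free energy exists. That is, $d^{-1}\ln Q_d(\beta)$ converges to a finite limit $f(\beta)$ on an open interval containing $J$.

By convexity, the measures $d^{-1}C_V\,du$ converge vaguely to $\mu=\beta\,df'(\beta)$. The density of the absolutely continuous part of $\mu$ is the specific heat $c(\beta)=\beta^2f''(\beta)$, defined almost everywhere. Latent heats contribute atoms to $\mu$. The empirical law, evaluated with this specific heat, predicts the acceptance probability
$$\mathcal G(\beta)=\operatorname{erfc}\big(\eta\sqrt{c(\beta)}\big).$$

**Theorem 2.** *For every $\eta>0$,*
$$\liminf_{d\to\infty}\int_J\Big[Ac-\mathcal G-\tfrac12(Ac-\mathcal G)^2\Big]du\ \ge\ 0.\tag{16}$$
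*Moreover, the following statements are equivalent.*

*(a) For one value of $\eta$, $\int_JAc\,du\to\int_J\mathcal G\,du$.*

*(b) For every $\eta$, $Ac\to\mathcal G$ at most temperatures.*

*(c) The law of $\xi_d$ converges to the normal law $\mathcal N(0,c(\beta))$ at most temperatures.*

*Proof.* Put $y_d=e^{-\Delta(\beta)-2D(\beta,t/\sqrt d)}$ and $y=e^{-(\eta^2+t^2)c(\beta)}$. Then $Ac=\int P_\eta y_d\,dt$ and $\mathcal G=\int P_\eta y\,dt$. Apply Lemmas 1 and 2 of Appendix B for each fixed $t$, and then Fatou's lemma. This gives
$$\liminf_{d\to\infty}\int_J\!\int P_\eta(t)\Big[y_d-y-\tfrac12(y_d-y)^2\Big]dt\,du\ge0.\tag{17}$$
Equation (16) follows by the Cauchy–Schwarz inequality.

Assume (a). By Eq. (17), $\int P_\eta(y_d-y)^2dt\to0$ at most temperatures. Suppose that (c) fails. The functions $C_V/d$ and $c$ are bounded in $L^1(J)$. Along a subsequence, we can therefore choose temperatures $\beta_d$ at which these two functions stay bounded, $\int P_\eta(y_d-y)^2dt\to0$, and the law of $\xi_d$ stays away from $\mathcal N(0,c(\beta_d))$.

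Along a further subsequence, $c(\beta_d)\to c_*$, $e^{-\Delta}\to\delta$, and $\xi_d$ converges in law to a variable $\xi$. This variable is centered, because the variances are bounded. We obtain
$$\delta\,|\mathbb Ee^{it\xi}|^2=e^{-(\eta^2+t^2)c_*}$$
for almost every $t$, and hence for every $t$. Setting $t=0$ determines $\delta$. The difference of two independent copies of $\xi$ thus has law $\mathcal N(0,2c_*)$. Cramér's theorem [16] states that independent summands of a normal variable are normal. Hence $\xi$ has law $\mathcal N(0,c_*)$, a contradiction.

Assume (c), and fix any $\eta$. At most temperatures, $e^{-2D}\to e^{-t^2c}$. Also $e^\Delta=\langle e^{\eta(\xi_d-\xi_d')}\rangle$, with $\xi_d'$ an independent copy of $\xi_d$. By Fatou's lemma, this is asymptotically at least $e^{\eta^2c}$. The positive part of $Ac-\mathcal G$ therefore tends to zero in measure, and Eq. (16) gives (b).

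Finally, (b) implies (a) by bounded convergence. $\square$

Since $J$ can be replaced by any subinterval, the empirical law never overestimates the mean acceptance probability of a large system on any fixed range of temperatures. Its errors cannot cancel either: if the mean is predicted correctly, then so is the whole curve.

### B. When the empirical law is exact

We now consider Eq. (3) as written, with the heat capacity of the finite system. The free energy need not converge. We assume only that the entropy is extensive, in the sense that $\int C_V\,du=O(d)$ over a neighborhood of $J$.

**Theorem 3.** *The following statements are equivalent, each limit being taken at most temperatures.*

*(i) For every $\eta>0$, $Ac(\beta,\eta/\sqrt d)-\mathcal A(C_V(\beta),\eta/\sqrt d)\to0$.*

*(ii) The distance between the law of $\xi_d$ and $\mathcal N(0,C_V(\beta)/d)$ tends to zero.*

*(iii) $\sqrt d\,\inf_j|\beta-z_j|\to\infty$.*

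*Proof.* Write $\beta_\zeta=\beta(1+\zeta/\sqrt d)$ and
$$L_d(\zeta)=\langle e^{-\zeta\xi_d}\rangle=e^{\zeta\beta\langle U\rangle/\sqrt d}\,Q_d(\beta_\zeta)/Q_d(\beta).$$
For real $b$, the function $g_d=\ln L_d$ satisfies $g_d(0)=g_d'(0)=0$ and
$$g_d''(b)=d^{-1}C_V(\beta_b)(1+b/\sqrt d)^{-2}.$$
Call $\beta$ *$K$-regular* if $|g_d'(b)|\le K|b|$ for $|b|\le d^{1/4}$. By the Hardy–Littlewood maximal inequality, the other temperatures in $J$ have measure $O(1/K)$, uniformly for large $d$.

Along any sequence of $K$-regular temperatures, $|L_d(\zeta)|\le e^{K|\zeta|^2/2}$ for $|\zeta|\le d^{1/4}$. By Montel's theorem, a subsequence converges locally uniformly to an entire function $L$. This function is the Laplace transform of the limit law of $\xi_d$. On the real axis, $g=\ln L$ satisfies $|g'(b)|\le K|b|$.

Along this subsequence, Eq. (6) shows that $Ac(\beta_b,\eta/\sqrt d)$ tends to
$$a(b,\eta)=e^{2g(b)-g(b+\eta)-g(b-\eta)}\int P_\eta(t)\left|\frac{L(b+it)}{L(b)}\right|^2dt.\tag{18}$$
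The prediction of Eq. (3) at $\beta_b$ tends to $\operatorname{erfc}(\eta\sqrt{g''(b)})$.

We claim that three properties of such a limit are equivalent:

1. $a(b,\eta)=\operatorname{erfc}(\eta\sqrt{g''(b)})$ for all rational $b$ and all positive integers $\eta$.
2. $g$ is quadratic, so that the limit law is normal.
3. $L$ has no zeros.

Property 2 implies property 1 by Eq. (15), and it clearly implies property 3. Under property 3, $\ln L$ is entire with real part at most $K|\zeta|^2/2$. It is then quadratic by the Borel–Carathéodory inequality.

Assume property 1. For fixed $b$ and $\eta\ge1$, the integral in Eq. (18) lies between $\text{const}/\eta$ and $1$. Taking logarithms and letting $\eta\to\infty$ through the integers, we find
$$g''(b)=\lim_{\eta\to\infty}\eta^{-2}\big[g(b+\eta)+g(b-\eta)\big].$$
The right side does not depend on $b$, because $g(b\pm\eta)-g(\pm\eta)=O(\eta)$. This gives property 2 and proves the claim.

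Suppose that (i) holds. The map $\beta\mapsto\beta_b$ is a vanishing translation of $u$, so the error at $\beta_b$ also tends to zero in measure. A diagonal argument gives sets $J_d\subset J$, whose complements in $J$ have vanishing measure, on which this error tends to zero uniformly for each rational $b$ and integer $\eta$. Every limit along $K$-regular temperatures of $J_d$ then has property 1. In the same way, (ii) gives sets $J_d$ on which every such limit has property 2. By Hurwitz's theorem and $L(0)=1$, (iii) gives sets on which every such limit has property 3.

In each case, all these limits are normal. Arguing by subsequences, and using the locally uniform convergence of $L_d$ for (iii), we conclude that (i), (ii), and (iii) all hold uniformly on the $K$-regular part of $J_d$. Since $K$ is arbitrary, the proof is complete. $\square$

### C. On the schedule and the number of temperatures

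Reference 4 recommends a geometric progression as the initial schedule. We can now state a precise sense in which this choice is optimal. Let $\ell=\ln(\beta_{max}/\beta_{min})$ and $\bar c=\mu(J)/\ell$. The number $\mu(J)$ is the entropy lost per degree of freedom on cooling across $J$, latent heats included.

**Corollary 1.** *For every $\eta>0$,*
$$\liminf_{d\to\infty}\frac1\ell\int_J\ln Ac(\beta,\eta/\sqrt d)\,du\ \ge\ \ln\operatorname{erfc}\big(\eta\sqrt{\bar c}\big).\tag{19}$$

*Proof.* The functional $X\mapsto\ln\int P_\eta e^{-X}dt$ is convex. The average in Eq. (19) is therefore at least $\ln\int P_\eta e^{-\bar X_d}dt$, where $\bar X_d(t)$ is the average of $\Delta+2D(\beta,t/\sqrt d)$ over $J$. Lemma 1, with test functions decreasing to the indicator of $J$, gives $\limsup\bar X_d\le(\eta^2+t^2)\bar c$. Now apply Fatou's lemma and Eq. (15). $\square$

The average in Eq. (19) is the mean logarithmic acceptance probability of a geometric progression with a uniformly random offset. The oscillator with heat capacity $\bar cd$ attains the bound.

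For that oscillator, no other schedule with the same number of steps does better. Indeed, Eq. (2) equals $2\Pr[T>\ln(\beta_+/\beta_-)]$, where $T$ has a density proportional to $\cosh(T/2)^{-2C}$. This density is log-concave, so $\ln\mathcal A$ is concave in $\ln(\beta_+/\beta_-)$ and equal ratios are best. Thus, when only the entropy difference is known, the geometric progression is asymptotically minimax for the mean logarithmic acceptance probability.

Next, let $\Lambda_d=\frac12\int_JM\,du$. This is the communication barrier of Syed *et al.* [8]. Under their assumption of efficient local exploration, the limiting round trip rate of nonreversible parallel tempering is $1/(2+2\Lambda_d)$. Let $N(d,p_0)$ be the least number of temperatures spanning $J$ for which all neighboring acceptance probabilities are at least $p_0<1$.

**Corollary 2.** *We have*
$$\limsup_{d\to\infty}\frac{\Lambda_d}{\sqrt d}\le\frac1{\sqrt\pi}\int_J\sqrt c\,du,\qquad N(d,p_0)\le2+\frac{\Lambda_d}{1-p_0}.\tag{20}$$
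*The first bound is attained by harmonic oscillators.*

*Proof.* Put $\tau=t/\sqrt d$ in Eq. (7). For each $t$, Lemmas 1 and 2 give
$$\limsup_{d\to\infty}\int_J(1-e^{-2D})\,du\le\int_J(1-e^{-t^2c})\,du.$$
The integral on the left is at most $\min\{\ell,\text{const}\cdot t^2\}$, because $1-e^{-2D}\le t^2C_V/d$. We may therefore integrate the inequality against $dt/(2\pi t^2)$, which gives the first bound. For oscillators, $2D\to t^2c$ and equality holds.

For the second bound, take $\beta_1<\beta_2<\beta_3$ and independent energies $U_i$ at these temperatures. Put $s_{ik}=\operatorname{sgn}(U_i-U_k)$. Exchanging the two configurations in the region where Eq. (1) is less than one shows that the rejection probability between $\beta_i<\beta_k$ is $r_{ik}=\mathbb Es_{ik}$.

The identity $s_{12}+s_{23}-s_{13}=s_{12}s_{23}s_{13}$ then gives
$$r_{12}+r_{23}-r_{13}=\int_{v_1>v_2>v_3}\frac{\det[e^{-\beta_iv_k}]}{Q(\beta_1)Q(\beta_2)Q(\beta_3)}\prod_{k=1}^3\Omega(dv_k),$$
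where $\Omega$ is the density of states. The determinant is positive, by the total positivity of the exponential kernel. Rejection probabilities are thus subadditive.

Refine an interval indefinitely and use $1-Ac=\rho M+O(\rho^3)$. The rejection probability between its ends is then seen to be at most $\frac12\int M\,du$ over that interval. It remains to cut $J$ into $\lceil\Lambda_d/(1-p_0)\rceil$ pieces with equal barriers. $\square$

The empirical law predicts $N\approx\sqrt d\int_J\sqrt c\,du\,/\,[2\operatorname{erf}^{-1}(1-p_0)]$. The guarantee in Eq. (20) exceeds this by less than $2\%$ at $p_0=0.75$, and the ratio tends to one as $p_0\to1$.

## IV. TWO EXAMPLES

The first example has short-range interactions and an analytic free energy. Consider the dimer coverings of an $n\times n$ honeycomb torus, with $d=n^2$ dimers. Vertical dimers have energy $0$ and all others have energy $1$. For $0<\beta<\ln2$, the limiting fraction of vertical dimers is $(2/\pi)\arcsin(e^\beta/2)$ [17]. Hence
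$$c(\beta)=\frac{2\beta^2e^\beta}{\pi\sqrt{4-e^{2\beta}}}>0.$$

Each horizontal zigzag row has equally many sites of the two sublattices. The number of vertical dimers is therefore the same between any two consecutive rows, and $V$ is a multiple of $n$. It follows that $\xi_d$ lives on a lattice of spacing $\beta$, and condition (c) of Theorem 2 fails along every subsequence. (The precise fluctuations are studied in Ref. 18.) Consequently,
$$\liminf_{d\to\infty}\int_J(Ac-\mathcal G)\,du>0$$
for every $\eta>0$ and every interval $J\subset(0,\ln2)$, although $J$ contains no phase transition.

The second example is an exact harmonic superposition, built on the random energy, random entropy model of Krzakala and Martin [19]. There are $\lfloor e^{\alpha d}\rfloor$ harmonic wells of dimension $d$, with $\alpha>0$. Well $k$ has minimum energy $E_k$ and vibrational entropy $S_k$, so that
$$Q_d(\beta)=\beta^{-d/2}\sum_ke^{X_k},\qquad X_k=S_k-\beta E_k.$$
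The $E_k$ and $S_k$ are independent centered normal variables with variances $d$ and $\sigma^2d$, where $\sigma^2>2\alpha$. Put
$$m=\sqrt{\frac{2\alpha}{\sigma^2+\beta^2}}<1,\qquad\gamma=\frac{\beta^2\sigma^2}{\sigma^2+\beta^2}.$$

At fixed $\beta$, the $X_k$ form a random energy model in its frozen phase. We use the following standard facts [20]. The quantity $d^{-1}\ln\sum_ke^{X_k}$ converges to $\sqrt{2\alpha(\sigma^2+\beta^2)}$ almost surely and in mean. If two wells $k,k'$ are drawn independently with weights proportional to $e^{X_k}$, then $X_k-X_{k'}$ is tight. The disorder-averaged probability that $k=k'$ tends to $1-m$.

Differentiating the free energy gives $c=\frac12+m\gamma$. The first bound in Eq. (20) is therefore
$$\frac1{\sqrt{2\pi}}\int_J\sqrt{1+2m\gamma}\;du.\tag{21}$$

To find the true value, use Gaussian regression to write
$$\beta E_k=-\frac{\beta^2}{\sigma^2+\beta^2}X_k+\sqrt{\gamma d}\,Z_k.$$
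The $Z_k$ are standard normal variables, independent of each other and of all the $X_k$. The vibrations add to $\beta U$ an independent gamma variable of variance $d/2$. The disorder-averaged law of $\beta(U-U')/\sqrt d$ thus tends to the mixture
$$(1-m)\,\mathcal N(0,1)+m\,\mathcal N(0,1+2\gamma).$$

The second moment, integrated over $J$, equals $2d^{-1}\mathbb E\int_JC_V\,du$. This is bounded, by convexity and the convergence in mean of the free energy. The integrated first absolute moments therefore converge, and
$$\lim_{d\to\infty}\frac{\mathbb E\Lambda_d}{\sqrt d}=\frac1{\sqrt{2\pi}}\int_J\Big[1-m+m\sqrt{1+2\gamma}\Big]du.\tag{22}$$

By concavity of the square root, this is strictly smaller than Eq. (21). Now take $J=[\sigma,2\sigma]$ and let $\sigma\to\infty$ at fixed $\alpha$. Equation (22) stays bounded, whereas Eq. (21) grows like $\sqrt\sigma$. The specific heat can thus overestimate the required number of replicas by an arbitrarily large factor, even for a harmonic superposition.

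The mechanism is that wells of comparable weight have energies differing by order $\sqrt d$, a form of temperature chaos. Replica calculations by Obuchi and Takahashi [21] likewise associate temperature chaos with Fisher zeros that reach the real axis.

## V. SUMMARY AND CONCLUSIONS

Once averaged over temperature, the empirical incomplete beta function law becomes a rigorous inequality for arbitrary classical systems. The harmonic oscillator is the extremal system, and every Fisher zero makes an explicit positive contribution to the excess. For large systems, the law is exact at most temperatures precisely when the zeros stay away from most temperatures on the scale $d^{-1/2}$. It can fail for lattice and glassy systems, as Ref. 4 anticipated, but on average it errs only on the safe side.

The proof of Theorem 1 uses the Metropolis rule only through the positivity of the Fourier transform of $e^{-\rho|x|}$. It therefore applies also to the heat-bath rule, whose kernel is $1/[2\cosh(\rho x)]$, with $\mathcal A$ replaced by the corresponding oscillator value. All our results concern equilibrium acceptance probabilities. They do not bound the mixing time, which also depends on the moves performed at each temperature.

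## APPENDIX A: GREEN'S FORMULA

For $z=e^{y+i\varphi}$ with $|\varphi|<\pi/2$, let
$$\Phi(y,\varphi)=\ln Q(\operatorname{Re}z)-\ln|Q(z)|\ge0.$$
Then $D(e^u,\tan\theta)=\Phi(u-\ln\cos\theta,\theta)$. Write $z_j=e^{y_j+i\varphi_j}$. In the sense of distributions,
$$\nabla^2\Phi=\frac{C_V(e^y\cos\varphi)}{\cos^2\varphi}-2\pi\sum_j\delta_{(y_j,\varphi_j)}.$$
Near the line $\varphi=0$, the function $\Phi$ is smooth and even in $\varphi$. Both $\Phi$ and $\partial_\varphi\Phi$ vanish on that line.

Let $F$ be smooth on a rectangle $[y_-,y_+]\times[0,\theta]$ and zero on the union $\Sigma$ of its top and lateral sides. With $\partial_n$ the outward normal derivative, Green's identity gives
$$\int_\Sigma\Phi\,(-\partial_nF)+2\pi\sum_jF(y_j,\varphi_j)=\iint\frac{F\,C_V(e^y\cos\varphi)}{\cos^2\varphi}-\iint\Phi\,\nabla^2F,\tag{A1}$$
where the sum runs over the zeros in the rectangle. Zeros on $\Sigma$ cause no difficulty. The singularities are logarithmic and $F$ vanishes there, so small arcs around them contribute nothing in the limit.

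First choose the harmonic function $F=k^{-1}\cos[k(y-y_0)]\sinh[k(\theta-\varphi)]$ on $|y-y_0|\le\pi/(2k)$. Every term on the left of Eq. (A1) is nonnegative. Keeping only the top side, we obtain
$$\int_{|y-y_0|\le\pi/(2k)}\cos[k(y-y_0)]\,\Phi(y,\theta)\,dy\le\iint\frac{F\,C_V(e^y\cos\varphi)}{\cos^2\varphi}.\tag{A2}$$

*Proof of Proposition 2.* The weight $w$ changes by bounded factors under bounded translations. Take $k=1$ in Eq. (A2), multiply by $w(y_0)$, and integrate over $y_0$. Doing this for each angle up to $\theta$ gives
$$\sup_{0\le\varphi\le\theta}\int w(y)\Phi(y,\varphi)\,dy\le\text{const}\int wC_V\,du<\infty.\tag{A3}$$

Let $\chi$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$, and equal to $1$ near $0$. Apply Eq. (A1) to
$$F=\chi(y/n)\,H(y+\ln\cos\theta,\theta-\varphi).$$
On the top side, $-\partial_nF=\chi(y/n)\,w(y+\ln\cos\theta)$.

The function $H$ is harmonic, and $|H|+|\partial_aH|\le\text{const}\cdot w(a)$ for $0\le b\le\theta$. Hence $|\nabla^2F|\le\text{const}\cdot w(y)/n$. By Eq. (A3), the last term of Eq. (A1) vanishes as $n\to\infty$. The other terms converge monotonically. The substitution $u=y+\ln\cos\varphi$ identifies their limits with the three terms of Eq. (11). These are finite because $W_\theta\le\text{const}\cdot w$. $\square$

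## APPENDIX B: TWO LIMITING LEMMAS

We use the assumptions and notation of Section III.A. Test functions $\psi$ are continuous, nonnegative, and compactly supported in the interval on which the free energy converges.

**Lemma 1.** *For every test function and every real $t$,*
$$\lim_{d\to\infty}\int\psi\,\Delta\,du=\eta^2\int\psi\,d\mu,\qquad\limsup_{d\to\infty}\int\psi\;2D(\beta,t/\sqrt d)\,du\le t^2\int\psi\,d\mu.$$

*Proof.* The first statement follows from Eq. (4), the vague convergence of $d^{-1}C_V\,du$, and the uniform continuity of $\psi$.

For the second, approximation from above lets us assume that $\psi$ is smooth. Cover a neighborhood of its support by finitely many short windows. Equation (A2) shows that the integral of $\Phi(\cdot,\varphi)$ over this neighborhood is $O(\varphi^2d)$, uniformly for small $\varphi$.

Now use Eq. (A1) with $F=\psi(y)(\theta-\varphi)$ and $\theta=\arctan(|t|/\sqrt d)$. Dropping the zeros gives
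$$\int\psi(y)\Phi(y,\theta)\,dy\le\int_0^\theta\frac{\theta-\varphi}{\cos^2\varphi}\int\psi(u-\ln\cos\varphi)\,C_V\,du\,d\varphi+O(\theta^4d).$$
The right side tends to $\frac12t^2\int\psi\,d\mu$. The left side equals $\int\psi(u-\ln\cos\theta)D\,du$, which differs from $\int\psi D\,du$ by $O(\theta^4d)=O(1/d)$. $\square$

**Lemma 2.** *Let $X_d\ge0$ and $a\ge0$. Suppose that $\limsup\int\psi X_d\,du\le a\int\psi\,d\mu$ for every test function. Then, with $y_d=e^{-X_d}$ and $y=e^{-ac}$,*
$$\liminf_{d\to\infty}\int_J\Big[y_d-y-\tfrac12(y_d-y)^2\Big]du\ge0.$$

*Proof.* The function $h\mapsto y_d-h+h\ln(h/y_d)$ and its derivative vanish at $h=y_d$. Its second derivative is $1/h\ge1$ on $(0,1]$. Therefore, for $0\le h\le1$,
$$y_d-\tfrac12(y_d-h)^2\ge h-h\ln h-hX_d.$$
Take for $h$ a continuous function with values in $[0,1]$, supported in the interior of $J$. Replacing $h$ by $y$ on the left changes that side by at most $|h-y|$. Hence
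$$\liminf_{d\to\infty}\int_J\Big[y_d-\tfrac12(y_d-y)^2\Big]du\ge\int_J\big(h-h\ln h-|h-y|\big)\,du-a\int h\,d\mu.$$

Choose a Lebesgue-null Borel set that contains the ends of $J$ and carries the singular part of $\mu$. Let $h$ converge in $L^1(du+d\mu)$ to the function equal to $0$ on this set and to $y$ elsewhere in $J$. The right side then tends to
$$\int_Jy(1+ac)\,du-a\int_Jyc\,du=\int_Jy\,du.\qquad\square$$
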